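\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\Yout}{Y_{\mathrm{out}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}

\title{Efficient Exact Merges of Hafnian Estimates, if Conservative or Value-Only, Solve Formula Satisfiability at Grover Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

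\begin{abstract}
\citet{CHLNX} ask whether two partial sums of a Gaussian hafnian can be efficiently merged into an estimate whose error is uncorrelated with both sums and with the estimate itself. They show that finding a linear merge is $\mathsf{\#P}$-hard, and conjecture that nonlinear merges are intractable too. We prove lower bounds for two classes of nonlinear, randomized merges. A \emph{value-only} merge is an arbitrary function of the two sums. A \emph{conservative} merge may read the whole matrix, but is not positively correlated with the sum of the terms that both partial sums omit. We show that a worst-case polynomial-time exact merge of either kind would decide satisfiability of arbitrary Boolean formulas on $v$ variables in classical randomized time $2^{v/2}$, up to a polynomial factor. For value-only merges that access the sets of terms only by counting, sampling and membership tests, we prove an unconditional superpolynomial lower bound.

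We do not prove the conjecture for unrestricted estimators. In fact, our hard instances have efficient randomized exact merges once an inverse-polynomial amount of covariance with the omitted terms is allowed.
\end{abstract}

\section{Introduction}
One way to estimate an enormous sum of zero-mean terms is to add up the terms that we can handle and to guess zero for the rest. Two such arguments may handle different terms. To combine them, we should add the two estimates and correct for the terms that were counted twice. But it can be hard to tell whether any term was counted twice.

\citet{CHLNX} study this problem as a test case for \emph{heuristic estimators}, which are algorithms that turn a list of arguments into an estimate. Their sum is the hafnian $Y$ of a matrix $\Sigma$ with independent standard Gaussian entries above the diagonal. It has one term $X_p$ for each pairing $p$ of $\{1,\dots,n\}$. An argument is a succinctly described set $T$ of pairings, and it yields the estimate $X_T=\sum_{p\in T}X_p$. They seek a merge $f$ of $X_T$ and $X_U$ with
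\begin{equation}\label{eq:exact}
\E[(Y-f)X_T]=\E[(Y-f)X_U]=\E[(Y-f)f]=0.
\end{equation}
The first two conditions are called \emph{accuracy}, and the third \emph{self-accuracy}. The only linear solution is given by least squares. Its coefficients depend on $|T\cap U|$, which is $\mathsf{\#P}$-hard to compute (their Theorem 4.9). Their Conjectures 4.10 and 4.11 predict that nonlinear merges do not escape this difficulty.

In this work, we find an obstruction that applies to nonlinear merges. It comes from search rather than counting.

\subsection{A running example}\label{sec:example}
The hardness of counting does not by itself prevent exact accuracy. Draw $p$ uniformly from $T$, and output
\[f=X_T+X_U-|T|\cdot\mathbf 1[p\in U]\cdot X_p.\]
The average of $f$ over $p$ is $X_{T\cup U}$. So $f$ is exactly accurate for both $X_T$ and $X_U$, although it never computes $|T\cap U|$.

What fails is self-accuracy: $\E[(Y-f)f]=-(|T|-1)\,|T\cap U|$. The random correction is noisy, and a self-accurate estimator must offset its noise by explaining more of $Y$. If it may use only the terms in $T\cup U$, then all that is left to explain is the overlap. We will see that it cannot both keep the noise small and explain enough of the overlap, unless it detects a small overlap far more often than random guessing does.

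\subsection{Outline of this work}
Section~\ref{sec:defs} defines value-only and conservative merges. It also states our hardness hypothesis: no classical algorithm decides satisfiability of size-$L$ formulas on $v$ variables in time $2^{v/2}\poly(L)$, the running time of the quantum search algorithm of \citet{Grover}. Section~\ref{sec:uncertainty} turns the running example into an inequality, and the inequality into a test for overlap.

Under the hypothesis, we rule out worst-case polynomial-time exact merges that are conservative (Theorem~\ref{thm:cons}) or value-only (Theorem~\ref{thm:value}). This conditionally proves Conjecture 4.10 of \citet{CHLNX} for both classes. No continuity or algebraic form is assumed, and both theorems have quantitative versions for approximate merges. For value-only merges that use only counting, sampling and membership tests, no hypothesis is needed (Theorem~\ref{thm:query}).

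In Section~\ref{sec:revisit}, we deduce a conditional form of Conjecture 4.11, for heuristic estimators that ignore subsumed arguments and whose arguments can be constructed efficiently. We also show that our instances become easy for randomized merges that make slight use of terms outside $T\cup U$.

\subsection{Related work}
Heuristic estimators were introduced by \citet{CNX}. The closest result to ours is Theorem 4.9 of \citet{CHLNX}, and we know of no earlier lower bound for nonlinear merges in their setting. We borrow the layout of their reduction, in which one argument enforces consistency between copies of each variable and the other checks the formula.

Multiaccuracy comes from \citet{HKRR} and \citet{KGZ}. \citet{CGKR} show that adding calibration makes it considerably more powerful; self-accuracy, a weak form of calibration, plays a similar role here. \citet{LNR} determine the sample complexity of learning a calibrated multiaccurate predictor, and \citet{Qiao} proves hardness of computing the distance to calibration. Our problem differs from these: the distribution is known, and the task is to evaluate an estimator at one point.

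Several tools are standard. The running example uses the idea of \citet{KL}. Our main inequality resembles the uncertainty principle of \citet{DS}. Estimating a correlation by sampling from the square of one function appears in \citet{FL}, and we use the rejection sampler for sums from \citet{Tang}.

Recent manuscripts refute the Exponential Time Hypothesis \citep{OpenAI,Claude,MP}. That hypothesis concerns CNFs of bounded width, and we do not use it. Ours concerns arbitrary formulas. It follows from the randomized form of the hypothesis of \citet{AHVW} that satisfiability of circuits of polylogarithmic depth requires time $2^{(1-o(1))v}$.

\section{Merges that add no arguments}\label{sec:defs}
\subsection{Motivation and definitions}
Let $n$ be even, and let the entries $\Sigma_e$, indexed by pairs $e\subseteq[n]$, be independent standard Gaussians. For a pairing $p$, let $X_p=\prod_{e\in p}\Sigma_e$. These monomials are orthonormal for the inner product $\ip fg=\E[fg]$. The hafnian $Y$ is the sum of $X_p$ over all pairings of $[n]$.

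A \emph{pairing structure} is an expression built from single pairs by two operations: the union of two disjoint sets of pairings of one index set, and the product of sets of pairings of disjoint index sets. These operations add and multiply the corresponding polynomials, so we often specify a structure by its polynomial. We use one letter for a structure and the set it represents. Throughout, $T$ and $U$ are structures on $[n]$ of total description size $s$, and
\[t=|T|,\qquad u=|U|,\qquad \Yout=Y-X_{T\cup U}.\]
An estimator is a square-integrable function of $\Sigma$ and of independent random coins. Expectations include the coins.

\begin{defin}
An estimator $f$ is a \emph{$\lambda$-accurate merge} if each expectation in equation~\ref{eq:exact} has absolute value at most $\lambda\min(t,u)$. It is \emph{exact} if this holds with $\lambda=0$.
\end{defin}

\citet{CHLNX} also require $\E[Y-f]=0$. Our lower bounds hold without this condition. They intend a heuristic estimator to use the arguments it receives, without inventing others. Here are two ways to make that precise.

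\begin{defin}
An estimator $f$ is \emph{value-only} if it is a function of $X_T$, $X_U$ and its coins. The function may depend on $T$ and $U$.

The \emph{overreach} of $f$ is $\ov(f)=\ip f\Yout$. We call $f$ \emph{$\lambda$-conservative} if $\ov(f)\le\lambda\min(t,u)$, and \emph{conservative} if $\ov(f)\le0$.
\end{defin}

The least-squares merge is exact, value-only and conservative. The conditional expectation $\E[Y\mid X_T,X_U]$ is exact and value-only, and $X_{T\cup U}$ is exact and conservative.

\subsection{The model of computation}
A \emph{merging algorithm} receives $T$, $U$, a tolerance $\lambda\in(0,1]$ and an integer $b$. It may read binary digits of the entries of $\Sigma$ and draw uniformly random integers, and it returns the value of its estimator to within $2^{-b}$. It has \emph{exponent $c$} if, for every $\Sigma$, it runs in time
\[\lambda^{-c}\cdot\poly\big(s,\,b,\,\log(2+\max\nolimits_e|\Sigma_e|)\big).\]
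A polynomial-time exact merge ignores $\lambda$ and has exponent $0$. It matters that the time bound holds for every $\Sigma$, since we will run the algorithm on atypical matrices.

\begin{hyp}\label{hyp}
No bounded-error randomized algorithm decides satisfiability of Boolean formulas of size $L$ on $v$ variables in time $2^{v/2}\poly(L)$.
\end{hyp}

To our knowledge, not even time $(2-\varepsilon)^v\poly(L)$ is known for any $\varepsilon>0$.

\section{An uncertainty principle for merges}\label{sec:uncertainty}
\subsection{The correction for overlap cannot be hidden}
Suppose that $T\cap U$ is a disjoint union of $k\ge0$ sets, each of $\kappa\le t$ pairings. Let $x_1,\dots,x_k$ be their polynomials, divided by $\sqrt\kappa$ so as to have norm $1$. Put
\[\psi=\frac{X_T}{\sqrt t},\qquad \eta=\sqrt{\frac\kappa t},\qquad \Delta=\frac{X_T+X_U-f}{\sqrt\kappa}.\]
Thus $\Delta$ is the correction that $f$ makes for double counting.

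For a nonzero polynomial $x$, let $\mu_x$ be the distribution of $\Sigma$ with density $x^2/\norm x^2$ relative to the Gaussian distribution. If $\norm x=1$, we define the \emph{visibility} of the correction from $x$ to be
\[\vis(x)=\E_{\mu_x}\big[\min(|\Delta/x|,1)\big]=\E\big[\min(|\Delta x|,x^2)\big].\]

\begin{lemma}\label{lem:key}
Let $f$ be a $\lambda$-accurate, $\lambda$-conservative merge, where $\lambda\le10^{-6}\eta^4$.
\begin{enumerate}[label=(\arabic*)]
\item If $k=0$, then $\vis(x)\le\eta/500$ for every $x$ of norm $1$.
\item If $k\ge1$, then $\vis(x)\ge\eta/4$ for some $x\in\{\psi,x_1,\dots,x_k\}$.
\end{enumerate}
\end{lemma}

When $k=1$, a random element of $T$ lies in $U$ with probability only $\eta^2$. The gap between $\eta^2$ and $\eta$ is the source of our quadratic speedup.

\begin{proof}
Let $\gamma=10^{-6}\eta^2$, so that $\lambda t\le\gamma\kappa$. We have
\[Y-f=\Yout+\sqrt\kappa\,\Big(\Delta-\sum_ix_i\Big).\]
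Take the inner product with $X_T$, and then with $\sqrt\kappa\Delta=X_T+X_U-f$. Since $\Yout$ is orthogonal to $X_T$ and $X_U$, we obtain
\begin{equation}\label{eq:two}
\ip\Delta\psi\ge(k-\gamma)\eta,\qquad \norm\Delta^2\le\sum_i\ip\Delta{x_i}+4\gamma.
\end{equation}
If $k=0$, then $\vis(x)\le\norm\Delta\le2\sqrt\gamma=\eta/500$.

Now let $k\ge1$, and suppose that all the visibilities in (2) are below $\eta/4$. Splitting according to whether $|\Delta|\le|x|$, and applying Cauchy--Schwarz where it is not, gives
\[\E|\Delta x|\le\vis(x)+\norm\Delta\sqrt{\vis(x)}.\]
So every inner product in equation~\ref{eq:two} is at most $\beta:=\eta/4+\norm\Delta\sqrt\eta/2$. The first inequality gives $\beta\ge0.99k\eta$. The second then gives
\[\norm\Delta^2\le k\beta+4\gamma\le1.02\,\beta^2/\eta+4\gamma.\]
On the other hand, $\norm\Delta\sqrt\eta/2=\beta-\eta/4\ge0.74\beta$, so $\norm\Delta^2\ge2.1\,\beta^2/\eta$. Hence $4\gamma\ge\beta^2/\eta\ge0.98\eta$, a contradiction.
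\end{proof}

\subsection{A test for overlap}
We cannot sample from $\mu_{x_i}$ without knowing the overlap. We will instead construct a \emph{decoy}: an explicit polynomial $d$ of norm $1$ such that
\begin{equation}\label{eq:decoy}
\vis(x_i)\le2\,\vis(d)+\eta/20\qquad\text{for all }i.
\end{equation}
Call a polynomial \emph{shallow} if, up to scaling, it has a polynomial-size expression built from multilinear monomials in a bounded number of rounds. Each round forms products of polynomials in disjoint sets of entries, or sums or differences of two orthogonal polynomials.

\begin{lemma}\label{lem:test}
Suppose that $2^v\le t/\kappa\le2^{v+1}$, and that a merging algorithm of exponent $c$ computes a $\lambda$-accurate, $\lambda$-conservative merge for $\lambda=2^{-2v-22}$. Suppose also that $\psi$ and a decoy $d$ are given by shallow expressions. Then we can decide whether $k=0$, with bounded error, in time $2^{(1/2+2c)v}\poly(s)$.
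\end{lemma}

\begin{proof}
Our choice of $\lambda$ satisfies $\lambda\le10^{-6}\eta^4$. By Lemma~\ref{lem:key} and equation~\ref{eq:decoy},
\begin{equation}\label{eq:gap}
\max(\vis(\psi),\vis(d))\ \begin{cases}\le\eta/500&\text{if }k=0,\\ \ge\eta/10&\text{if }k\ge1.\end{cases}
\end{equation}
Each visibility is the mean of a random variable in $[0,1]$, whose variance is therefore at most its mean. In Appendix~\ref{app:sample}, we sample this variable with bias at most $\eta/1000$ in time $\lambda^{-c}\poly(s)$. By Chebyshev's inequality, it suffices to take $O(1/\eta)=O(2^{v/2})$ samples of each and compare their averages with $\eta/20$.
\end{proof}

\section{Conservative merges}\label{sec:cons}
\begin{theorem}\label{thm:cons}
Suppose that a merging algorithm of exponent $c$ always computes a $\lambda$-accurate, $\lambda$-conservative merge. Then formula satisfiability has a bounded-error algorithm with running time $2^{(1/2+2c)v}\poly(L)$. In particular, Hypothesis~\ref{hyp} rules out polynomial-time exact conservative merges.
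\end{theorem}

\subsection{Encoding a formula as an overlap}\label{sec:wires}
Let $\varphi$ be a formula of size $L$ on $v\ge2$ variables. By \citet{Spira}, we may efficiently rewrite it with depth $O(\log L)$, using binary AND and OR gates and literals at the leaves.

Create one \emph{wire} for each leaf, belonging to the variable at that leaf. Add idle wires so that every variable has an odd number of wires, and at least three. Finally, add an output wire $o$. The number $W$ of wires satisfies $3v+1\le W\le\poly(L)$. By adding idle wires, we may assume that $W$ exceeds any absolute constant. Define
\begin{align*}
T_0&=\{y\in\{0,1\}^W:\text{wires of the same variable agree, and }y_o=1\},\\
U_0&=\{y\in\{0,1\}^W:y_o\text{ is the value of }\varphi\text{ when each leaf reads its own wire}\}.
\end{align*}
Then $|T_0|=2^v$ and $|U_0|=2^{W-1}$, and $T_0\cap U_0$ is in bijection with the satisfying assignments.

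Suppose that each wire $w$ has its own block of indices, with two disjoint pairing structures $C_w^0$ and $C_w^1$ on that block. Put
\[M_y=\prod_wC_w^{y_w},\qquad S_T=\sum_{y\in T_0}M_y,\qquad S_U=\sum_{y\in U_0}M_y.\]
Both sums have pairing structures of polynomial size. The first is $C_o^1$ times a product, over the variables, of sums $\prod_wC_w^0+\prod_wC_w^1$. For the second, let $S_g^j$ be the sum over assignments to the wires below a gate $g$ that give it the value $j$. Then $S_g^j$ is a disjoint union of at most three products $S_{g_1}^{j_1}S_{g_2}^{j_2}$, where $g_1,g_2$ are the children of $g$. So the size grows by a constant factor per level. Finally, $S_U$ is $\sum_jS_{\mathrm{root}}^jC_o^j$ times the product of $C_w^0+C_w^1$ over the idle wires.

\subsection{Making all assignments look alike}\label{sec:parity}
We want $C_w^0$ and $C_w^1$ to be orthogonal, and yet to have almost the same square. Then $\mu_{M_y}$ will hardly depend on $y$.

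Take $r$ disjoint four-cycles, and let $a_i,b_i$ be the monomials of the two perfect matchings of the $i$-th cycle. The \emph{parity gadget} consists of
\[A^0=\frac{P+Q}2,\quad A^1=\frac{P-Q}2,\qquad\text{where}\quad P=\prod_{i=1}^r(a_i+b_i),\quad Q=\prod_{i=1}^r(a_i-b_i).\]
Thus $A^j$ is the sum of the $2^{r-1}$ terms whose number of factors $b_i$ has parity $j$. Recursively halving the set of cycles gives pairing structures of size $O(r^2)$. Since $P$ and $Q$ are orthogonal, each $A^j$ is shallow. Let $\theta=\E|a_1^2-b_1^2|/2$. Then $\theta<\E[a_1^2+b_1^2]/2=1$, and
\begin{equation}\label{eq:parity}
\frac{\E\,|(A^0)^2-(A^1)^2|}{2^{r-1}}=\frac{\E|PQ|}{2^{r-1}}=2\theta^r.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let each $(C_w^0,C_w^1)$ be a parity gadget, and take $X_T=S_T$ and $X_U=S_U$. Let $\kappa=2^{(r-1)W}$, so that $t/\kappa=2^v$. Put $x_y=M_y/\sqrt\kappa$. The overlap consists of the $x_y$ with $y\in T_0\cap U_0$.

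Let $d=x_{(0,\dots,0)}$. Changing one wire at a time in equation~\ref{eq:parity} gives $\E|x_y^2-d^2|\le2W\theta^r$ for every $y$. The function $\xi\mapsto\min(|\Delta|\sqrt\xi,\xi)$ is $1$-Lipschitz on $[0,\infty)$, so $|\vis(x_y)-\vis(d)|\le2W\theta^r$. This is at most $\eta/20$ for a suitable $r=O(W)$, so $d$ is a decoy. Both $\psi$ and $d$ are shallow, and Lemma~\ref{lem:test} applies.
\end{proof}

\section{Value-only merges}\label{sec:value}
Theorem~\ref{thm:cons} does not cover value-only merges. A nonlinear function of $X_U$ can be correlated with $\Yout$, because a product of three monomials $X_p$ can be correlated with a fourth. We need instances in which the two values reveal almost nothing about $\Yout$, even when they are known exactly.

\begin{theorem}\label{thm:value}
Suppose that a merging algorithm of exponent $c$ always computes a $\lambda$-accurate value-only merge. Then formula satisfiability has a bounded-error algorithm with running time $2^{(1/2+2c)v}\poly(L)$. In particular, Hypothesis~\ref{hyp} rules out polynomial-time exact value-only merges.
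\end{theorem}

\subsection{Instances that leak almost nothing}\label{sec:construction}
The construction has three ingredients:
\begin{enumerate}[label=(\arabic*)]
\item The wires are long monomials, so that under $\mu_{M_y}$ each of $S_T$ and $S_U$ is dominated by one term.
\item We multiply the two values by slightly different random factors, which hides the other terms.
\item An overlap then shows up as a near-equality $X_T\approx X_U$. We use a parity gadget to produce the same near-equality without any overlap. This is the decoy.
\end{enumerate}

We keep the notation of Section~\ref{sec:wires}, and set $r=W^4$, $\ell=20W$ and $\delta=2^{-\ell}$. Give the output wire weight $h_o=1$, and every other wire weight $h_w=2$.

Let $H$ be a disjoint union of cycles on a vertex set $K$. It has one cycle of length $2h_wr$ for each wire $w$, whose two perfect matchings give the monomials $C_w^0$ and $C_w^1$. It also has $r$ four-cycles, which carry a parity gadget $(A^0,A^1)$. Let $H'$ be an edge-disjoint copy of $H$ on the same vertex set.\footnote{List the vertices so that neighbors in $H$ are at most two positions apart. Now sort the positions by residue modulo $3$, and within a residue by value. This permutation sends neighbors at least $\lfloor|K|/3\rfloor-1>2$ positions apart, so the image of $H$ will do.} We mark its polynomials with primes, and put $D^j=M'_{(0,\dots,0)}A'^j$.

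On $4\ell$ further vertices, take $\ell$ disjoint four-cycles, and let $B$ be the sum of their $2^\ell$ perfect matchings. Let $N_1$ be the monomial of the diagonals of these cycles. Let $N_2$ be the monomial of a pairing of the same vertices in which every pair joins two different cycles. Define
\begin{align*}
X_T&=G_T\,(B+N_1),& G_T&=S_TA^0+D^0,\\
X_U&=G_U\,(B+N_2),& G_U&=S_UA^0+D^1.
\end{align*}
These are pairing structures of polynomial size on $n=O(W^5)$ indices. Put
\[\kappa=2^{r-1+\ell},\qquad x_y=M_yA^0B/\sqrt\kappa,\qquad d=D^0B/\sqrt\kappa,\qquad F=(X_T,X_U).\]
The overlap consists of the $x_y$ with $y\in T_0\cap U_0$. We have $t=\kappa(2^v+1)(1+\delta)$ and $u=\kappa(2^{W-1}+1)(1+\delta)$, and both $\psi$ and $d$ are shallow.

We prove the next two lemmas in Appendix~\ref{app:value}. All constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:leak}
$\norm{\E[\Yout\mid F]}=O(2^{-9W})\sqrt\kappa$.
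\end{lemma}

\begin{lemma}\label{lem:decoy}
If $f$ is value-only and $y\in T_0\cap U_0$, then $\vis(x_y)\le2\,\vis(d)+O(\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $f$ be value-only and $\lambda$-accurate, with $\lambda=2^{-2v-22}$. Let $\zeta$ be the norm in Lemma~\ref{lem:leak}, so that $\ov(f)\le\zeta\norm f$. Approximate self-accuracy gives
\[\norm f^2\le\ip fY+\lambda t\le\norm f\,(\sqrt{t+u}+\zeta)+t.\]
Hence $\norm f=O(2^{W/2})\sqrt\kappa$ and $\ov(f)\le O(2^{-8W})\kappa$. Since $W$ is large, $f$ is $\lambda$-conservative, and Lemma~\ref{lem:decoy} shows that $d$ is a decoy. Now apply Lemma~\ref{lem:test}.
\end{proof}

\subsection{An unconditional bound for sampling-based merges}
The approximate merging algorithm of \citet{CHLNX} uses a structure in three ways: it counts the pairings, samples a uniformly random one, and tests membership. Call a value-only merge \emph{sampling-based} if it receives only $n,t,u$ and the two values, and may make sampling and membership calls to $T$ and $U$. Its computation is otherwise unlimited.

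\begin{theorem}\label{thm:query}
For every large $v$, there is a family of pairs of structures of size $\poly(v)$, on $n=O(v^5)$ indices, with the following property. Every sampling-based value-only merge that is $2^{-2v-22}$-accurate on the family makes $\Omega(2^{v/2})$ calls in the worst case. In particular, an exact one makes $2^{\Omega(n^{1/5})}$ calls for these $n$.
\end{theorem}

\begin{proof}
Give each variable three wires. For $z\in\{0,1\}^v$, let $U_0^z$ require that $y_o=1$ exactly when the first wires of the variables spell $z$. Let $U_0^\emptyset$ require that $y_o=0$. Apply the construction above to each of these sets. The appendix uses only that $U_0$ specifies $y_o$ as a function of the other wires. So, as in the proof of Theorem~\ref{thm:value}, equation~\ref{eq:gap} holds, with $k=1$ for each $z$ and $k=0$ for $\emptyset$. Note that $n,t,u,\psi$ and $d$ are the same in all instances.

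Suppose that the merge makes at most $q$ calls. Implement sampling from $U$ by making all random choices first and computing $y_o$ last. Then the answer to any call depends on the instance only through whether one particular string equals $z$. So once the two values and all coins are fixed, the run on instance $z$ differs from the run on instance $\emptyset$ for at most $q$ choices of $z$.

For $x\in\{\psi,d\}$, Lemma~\ref{lem:blind} shows that the laws of $(F,x)$ under $\mu_x$ in instances $z$ and $\emptyset$ are within total variation distance $O(2^{-v})$. Therefore the average over $z$ of $\vis(x)$ exceeds its value in instance $\emptyset$ by at most $(q+O(1))2^{-v}$. Summing over both choices of $x$, equation~\ref{eq:gap} gives
\[\eta/10\le2\eta/500+(2q+O(1))2^{-v}.\]
Since $\eta\ge2^{-(v+1)/2}$, we conclude that $q=\Omega(2^{v/2})$.
\end{proof}

\section{Revisiting the conjectures}\label{sec:revisit}
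\subsection{Heuristic estimators that ignore subsumed arguments}
Conjecture 4.11 of \citet{CHLNX} concerns a heuristic estimator $\GG$ with two properties. It is \emph{multiaccurate}: each structure $T$ has a short set of arguments $\Pi_T$ such that $\ip{Y-\GG(Y\mid\Pi)}{X_T}=0$ whenever $\Pi\supseteq\Pi_T$. It is also \emph{self-accurate}: $\ip{Y-\GG(Y\mid\Pi')}{\GG(Y\mid\Pi)}=0$ whenever $\Pi'\supseteq\Pi$.

Say that $\GG$ \emph{ignores subsumed arguments} if $\GG(Y\mid\Pi_T\cup\Pi_U\cup\Pi_V)=X_V$ whenever $T\cup U\subseteq V$. Least-squares regression has all three properties, and so does summing all the terms mentioned.

\begin{cor}
Assume Hypothesis~\ref{hyp}. There is no worst-case polynomial-time heuristic estimator that has these three properties for all $n$ and for which $\Pi_T$ can be computed from $T$ in polynomial time.
\end{cor}

\begin{proof}
The estimator $f=\GG(Y\mid\Pi_T\cup\Pi_U)$ would be a polynomial-time exact merge. Let $V$ list the pairings of $T\cup U$ one by one. This structure may be huge, but we never construct it. Self-accuracy gives $\ip{Y-X_V}f=0$. So $f$ is conservative, contrary to Theorem~\ref{thm:cons}.
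\end{proof}

\subsection{A little overreach suffices for our instances}
In both of our constructions, the pairs used form a graph of maximum degree at most four, and $4t\le u$. Hence $u\le4^{n/2}$ and $|T\cap U|\le t\le\sqrt{tu}/2$. The next result therefore applies to them.

\begin{prop}\label{prop:upper}
Consider pairs of structures with $t\le u\le2^n$ and $|T\cap U|\le\sqrt{tu}/2$, such that some pair of indices occurs in neither structure. On these inputs, a randomized merging algorithm of exponent $1$ computes an exact, $\lambda$-conservative merge with mean zero.
\end{prop}

The proof is in Appendix~\ref{app:upper}. It reduces the noise of an unbiased correction by sampling, and offsets the rest with a small multiple of a third partial sum.

Thus, on these inputs, an exact merge with relative overreach $\lambda$ can be computed with time proportional to $1/\lambda$. Conversely, suppose that formula satisfiability has no randomized $(2-\varepsilon)^v\poly(L)$-time algorithm for any $\varepsilon>0$. Then the proof of Theorem~\ref{thm:cons} shows that the exponent cannot be reduced below $1/4$.

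\section{Future directions}
Our results suggest that the difficulty of exact merging depends on what an estimator may add to its arguments. Three questions remain. Can Hypothesis~\ref{hyp} be replaced by $\mathsf{NP}\not\subseteq\mathsf{BPP}$? What is the right exponent between $1/4$ and $1$? And does the barrier persist when $\Pi_T$ may contain advice that is hard to compute from $T$?

\begin{thebibliography}{99}\small
\bibitem[Abboud et al.(2016)]{AHVW} A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams (2016). Simulating branching programs with edit distance and friends. \emph{STOC}.
\bibitem[Casacuberta et al.(2025)]{CGKR} S. Casacuberta, P. Gopalan, V. Kanade and O. Reingold (2025). How global calibration strengthens multiaccuracy. arXiv:2504.15206.
\bibitem[Christiano et al.(2024)]{CHLNX} P. Christiano, J. Hilton, A. Lincoln, E. Neyman and M. Xu (2024). Towards a law of iterated expectations for heuristic estimators. arXiv:2410.01290.
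\bibitem[Christiano et al.(2022)]{CNX} P. Christiano, E. Neyman and M. Xu (2022). Formalizing the presumption of independence. arXiv:2211.06738.
\bibitem[Claude(2026)]{Claude} Claude (Anthropic) (2026). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint.
\bibitem[Donoho and Stark(1989)]{DS} D. Donoho and P. Stark (1989). Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49.
\bibitem[Flammia and Liu(2011)]{FL} S. Flammia and Y.-K. Liu (2011). Direct fidelity estimation from few Pauli measurements. \emph{Phys. Rev. Lett.} 106.
\bibitem[Grover(1996)]{Grover} L. Grover (1996). A fast quantum mechanical algorithm for database search. \emph{STOC}.
\bibitem[H\'ebert-Johnson et al.(2018)]{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}.
\bibitem[Karp and Luby(1983)]{KL} R. Karp and M. Luby (1983). Monte-Carlo algorithms for enumeration and reliability problems. \emph{FOCS}.
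\bibitem[Kim et al.(2019)]{KGZ} M. Kim, A. Ghorbani and J. Zou (2019). Multiaccuracy: Black-box post-processing for fairness in classification. \emph{AIES}.
\bibitem[Lu et al.(2026)]{LNR} J. Lu, G. Noarov and A. Roth (2026). Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.
\bibitem[Mazor and Pass(2026)]{MP} N. Mazor and R. Pass (2026). Counting from geographic information retrieval: An elementary refutation of ETH. ECCC TR26-347.
\bibitem[OpenAI(2026)]{OpenAI} OpenAI (2026). The exponential time hypothesis is false. Preprint.
\bibitem[Qiao(2026)]{Qiao} M. Qiao (2026). Computational and statistical hardness of calibration distance. arXiv:2603.18391.
\bibitem[Spira(1971)]{Spira} P. Spira (1971). On time-hardware complexity tradeoffs for Boolean functions. \emph{Proc. 4th Hawaii Symposium on System Sciences}.
\bibitem[Tang(2019)]{Tang} E. Tang (2019). A quantum-inspired classical algorithm for recommendation systems. \emph{STOC}.
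\end{thebibliography}

\appendix
\section{Details omitted from Section~\ref{sec:uncertainty}}\label{app:sample}
Let $x$ be shallow, with norm $1$. We first sample from $\mu_x$ using real arithmetic. At every stage, entries that the current polynomial does not involve are standard Gaussians.
\begin{itemize}
\item For a monomial, draw its entries independently with density $z^2e^{-z^2/2}/\sqrt{2\pi}$.
\item For a product, sample the entries of each factor independently.
\item For $G\pm G'$ with $G$ and $G'$ orthogonal, sample from $\mu_G$ or $\mu_{G'}$, with probabilities proportional to $\norm G^2$ and $\norm{G'}^2$. Accept with probability $(G\pm G')^2/(2G^2+2G'^2)$, and otherwise repeat.
\end{itemize}
The squared norms are computed recursively. In the last case, the proposal has density proportional to $G^2+G'^2$. So the accepted sample has the right law, and each trial succeeds with probability $1/2$. We give up after polynomially many trials. Since there are boundedly many rounds, we make polynomially many draws and fail with exponentially small probability.

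Now consider finite precision. Note that $\mu_G(G^2\le\varepsilon\norm G^2)\le\varepsilon$ for every $G$. So, except with probability as small as any prescribed $2^{-\poly(s)}$, three things hold: all entries drawn are at most $\poly(s)$ in magnitude; all denominators, including the final value of $|x|$, are at least $2^{-\poly(s)}$; and no uniform variable is within $2^{-\poly(s)}$ of the threshold it is compared with. Our polynomials are $2^{\poly(s)}$-Lipschitz on this range. Hence polynomially many leading digits of the draws determine all decisions. Those digits can be sampled by numerically inverting the two one-dimensional distribution functions.

The density of $\mu_x$ is also $2^{\poly(s)}$-Lipschitz. So replacing all digits beyond a polynomial position by fair coins changes the law by an exponentially small amount. We generate these digits when the merging algorithm asks for them. Its random integers can likewise be simulated with exponentially small error. Running it with $b=\poly(s)$ now gives $\min(|\Delta/x|,1)$ with bias at most $\eta/1000$, in time $\lambda^{-c}\poly(s)$.

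\section{Details omitted from Section~\ref{sec:value}}\label{app:value}
In this appendix, we work under $\mu_x$, where $x$ is $d$ or some $x_y$. Under such a measure, the entries of $H$, $H'$, $B$, $N_1$ and $N_2$ form five independent groups. Those of $N_1$ and $N_2$ are standard Gaussians.

For functions $G,\tilde G$ of the entries of $H\cup H'$, write $G\approx\tilde G$ if $|G/\tilde G-1|=O(\delta^{10})$ with probability $1-O(\delta)$. Call two laws \emph{close} if their total variation distance is $O(\delta)$. Since $r=W^4$ and $W$ is large, any quantity of the form $2^{O(W)}e^{-\Omega(r/W^2)}$ is at most $\delta^{11}$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose that $G_T\approx\tilde G_T$ and $G_U\approx\tilde G_U$, and put $\tilde F=(\tilde G_T(B+N_1),\tilde G_U(B+N_2))$. Let $\Xi$ consist of all entries outside $N_1$ and $N_2$. Then the laws of $(F,\Xi)$ and $(\tilde F,\Xi)$ are close.
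\end{lemma}

\begin{proof}
Write $N_j=c_jg_j$, where $g_j$ is one entry and $c_j$ is the product of the other $2\ell-1$. A standard Gaussian $g$ has $\E|g|^{-1/2}<2$, so $\E|c_j|^{-1/2}\le\delta^{-2}$. Also $\E_{\mu_x}[B^2]=(\E[(a_1+b_1)^4]/2)^\ell=12^\ell\le\delta^{-4}$. By Markov's inequality, $|c_j|\ge\delta^6$ and $|B|\le\delta^{-3}$ with probability $1-O(\delta)$.

Condition on $\Xi,c_1,c_2$. The factors $B+N_j$ are now independent, with laws $\mathcal N(B,c_j^2)$. Multiplying such a variable by $1+\varepsilon$, for $|\varepsilon|\le1/2$, changes its law by $O(|\varepsilon|(1+|B/c_j|))$ in total variation. For $\varepsilon=O(\delta^{10})$, this is $O(\delta)$.
\end{proof}

Give $\{0,1\}^W$ the Hamming distance with weights $h_w$. Every $y$ has a unique nearest point $y^T\in T_0$: take the majority of each variable's wires, and set the output to $1$. It also has a unique nearest point $y^U\in U_0$: correct the output wire if necessary. This costs at most $1$, while changing any other wire costs $2$.

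\begin{lemma}[Dominant terms]\label{lem:dominant}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item Under $\mu_{x_y}$, we have $G_T\approx M_{y^T}A^0+D^0$ and $G_U\approx M_{y^U}A^0+D^1$.
\item Under $\mu_{x_y}$ with $y\in T_0\cap U_0$, we have $G_T\approx M_yA^0$ and $G_U\approx M_yA^0$.
\item Under $\mu_d$, we have $G_T\approx D^0$ and $G_U\approx\sigma D^0$, where $\sigma=\operatorname{sign}(D^0D^1)$ is a uniform sign independent of $D^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\rho_w=\ln|C_w^{1-y_w}/C_w^{y_w}|$. This is a sum of $h_wr$ independent copies of $\ln|g|-\ln|g'|$, where $g$ is a standard Gaussian and $g'$ has density $z^2$ relative to one. Gaussian integration by parts gives $\E[(g^2-1)\ln|g|]=1$, so each summand has mean $-1$. Its moment generating function is finite near zero. By Bernstein's inequality, with probability at least $1-2We^{-\Omega(r/W^2)}$ we have $|\rho_w+h_wr|\le r/(2W)$ for all $w$.

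Every $y'\in T_0$ other than $y^T$ is farther from $y$ by at least $1$. So on this event, $|M_{y'}/M_{y^T}|\le e^{-r/2}$. Writing $\xi=M_{y^T}A^0$, we get $|S_TA^0-\xi|\le\delta^{11}|\xi|$.

It remains to exclude cancellation with $D^0$. Given all entries except one entry of $M'_{(0,\dots,0)}$, the variable $D^0$ is a centered Gaussian. Whatever its variance, its density at $z$ is at most $1/(4|z|)$. Hence $|\xi+D^0|\ge\delta|\xi|$ with probability at least $1-\delta$. This proves the claim for $G_T$, and the proof for $G_U$ is the same.

(2) If $G$ and $Z$ depend on disjoint sets of entries, then
\[\E_{\mu_Z}|G/Z|=\frac{\E|G|\,\E|Z|}{\norm Z^2}\le\frac{\norm G}{\norm Z}\cdot\frac{\E|Z|}{\norm Z}.\]
If $Z$ is $M_yA^0$ or $D^0$, it has a monomial factor of degree at least $r$, so the last ratio is at most $(2/\pi)^{r/2}$. Take $Z=M_yA^0$ and $G=D^j$. Markov's inequality lets us drop $D^0$ and $D^1$ from (1).

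(3) Take $Z=D^0$, and let $G$ be $S_TA^0$ or $S_UA^0$, so that $\norm G\le2^{W/2}\norm Z$. As before, $|G/D^0|\le\delta^{10}$ with probability at least $1-\delta$. Equation~\ref{eq:parity} gives $\E_{\mu_d}|(D^1/D^0)^2-1|=2\theta^r$, so $D^1\approx\sigma D^0$. Finally, negating one entry of every $b_i'$ preserves $\mu_d$, fixes $D^0$ and negates $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Consider the law of $(F,x_y)$ under $\mu_{x_y}$, and the law of $(F,d)$ under $\mu_d$ conditioned on $\sigma=1$. By Lemmas~\ref{lem:smooth} and~\ref{lem:dominant}, each is close to the law of
\[\big(Z(B+N_1),\ Z(B+N_2),\ ZB/\sqrt\kappa\big),\]
with $Z=M_yA^0$ in the first case and $Z=D^0$ in the second. In both cases $Z$ has the same law and is independent of $(B,N_1,N_2)$. Now $\Delta$ is a function of $F$ and the coins, and the event $\sigma=1$ has probability $1/2$. Taking expectations of $\min(|\Delta/x|,1)$ gives the lemma.
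\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
We first show that $\E[X_p\mid F]=0$ unless $X_p$ is a term of
\begin{equation}\label{eq:terms}
\Big(\sum_{y\in\{0,1\}^W}M_yA^0+D^0+D^1\Big)(B+N_1+N_2).
\end{equation}
It suffices to change the signs of some entries in a way that fixes $F$ and negates $X_p$. Our construction uses five edge-disjoint graphs: $H$, $H'$, the four-cycles of $B$, and the matchings $N_1$ and $N_2$.
\begin{itemize}
\item If $p$ uses an entry that does not occur in $F$, negate it. This covers entries outside the five graphs, and the entries of each $C_w'^1$.
\item Suppose that, for one of the five graphs $\Gamma$, the edges of $p\cap\Gamma$ cover a vertex $i$ of $\Gamma$ and miss a vertex $j$ of $\Gamma$. Negate the edges of $\Gamma$ at $i$, and then those at $j$. This fixes the monomial of every perfect matching of $\Gamma$, and negates $X_p$.
\item Otherwise, $p$ consists of a perfect matching of $H$ or a term of $D^0+D^1$, together with a term of $B+N_1+N_2$. The only such pairings missing from equation~\ref{eq:terms} contain a term of $A^1$. For these, negate one entry of every $b_i$ in the parity gadget of $H$.
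\end{itemize}
There are $O(2^W\delta\kappa)$ terms of equation~\ref{eq:terms} that involve $N_1$ or $N_2$. Those among them that belong to $\Yout$ contribute $O(\sqrt{2^W\delta\kappa})$ to the norm. The remaining terms of $\Yout$ make up the polynomials $\sqrt\kappa\,x_y$ with $y\notin T_0\cup U_0$. Since $\sqrt\delta=2^{-10W}$, it suffices to prove that $\norm{\E[x_y\mid F]}^2=O(\delta)$ for each such $y$.

Fix $y\notin T_0\cup U_0$, and write $x=x_y$. The point $y^U$ differs from $y$ only at $o$, and $y^T$ differs from $y$ on a nonempty set of wires. If that set contains $o$, let $J=\{o\}$. Otherwise, let $J$ consist of $o$ and one wire of that set. Negate one entry of $C_w^{1-y_w}$ for each $w\in J$. This fixes $M_y$ and negates both $M_{y^T}$ and $M_{y^U}$. Also negate one entry each of $a_1$ and $b_1$ in the parity gadget of $H$, which negates $A^0$.

Together, these sign changes preserve $\mu_x$, negate $x$, and fix both approximations in Lemma~\ref{lem:dominant}(1). By Lemma~\ref{lem:smooth}, the laws of $(F,x)$ and $(F,-x)$ under $\mu_x$ are therefore close.

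Let $\beta=\E[\operatorname{sign}x\mid F,|x|]$. The density of $\mu_x$ is a function of $|x|$, so $\beta$ is also this conditional expectation under $\mu_x$. The total variation distance between the two laws is thus exactly $\E_{\mu_x}|\beta|$. We conclude that
\[\norm{\E[x\mid F]}^2\le\big\lVert\E[x\mid F,|x|]\big\rVert^2=\E[x^2\beta^2]\le\E_{\mu_x}|\beta|=O(\delta).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:blind}
In the proof of Theorem~\ref{thm:query}, let $x\in\{\psi,d\}$. The laws of $(F,x)$ under $\mu_x$ in instances $z$ and $\emptyset$ are within total variation distance $O(2^{-v})$.
\end{lemma}

\begin{proof}
For $x=d$, the approximations in Lemma~\ref{lem:dominant}(3) do not depend on the instance, so Lemma~\ref{lem:smooth} applies.

For $x=\psi$, it suffices to compare the laws of $F$, since $\psi$ is a function of $F$. Consider the $2^v+1$ polynomials $d$ and $x_y$ with $y\in T_0$. Their normalized sum is within $O(\sqrt\delta)$ of $\psi$ in norm. Any two of them, $x'$ and $x''$, satisfy $\E|x'x''|\le(2/\pi)^r$, because at least $2r$ entries occur to the first power in their product. Expanding the square of the sum shows that $\mu_\psi$ is within $O(\sqrt\delta)$ of the uniform mixture of their measures.

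For every $y\in T_0$ except the one that encodes $z$, the point $y^U$ is the same in both instances. By Lemmas~\ref{lem:smooth} and~\ref{lem:dominant}, the two laws of $F$ are close under every component of the mixture but one. That component has weight less than $2^{-v}$.
\end{proof}

\section{Details omitted from Section~\ref{sec:revisit}}\label{app:upper}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Counting, uniform sampling and membership testing take polynomial time, by recursion on the structures \citep[Algorithm 1]{CHLNX}. If $n$ is bounded or $\lambda\le2^{-n}$, we list $T$ and output $X_{T\cup U}$. So assume that $n$ is large and $\lambda>2^{-n}$.

\emph{An accurate estimator with little noise.} Let $I=|T\cap U|$ and $\alpha=I^2/(tu)\le1/4$. The least-squares merge is
\[f_{\mathrm{lin}}=\frac{(1-I/t)X_T+(1-I/u)X_U}{1-\alpha}.\]
Let $\hat I$ be $t$ times the fraction of $m$ samples from $T$ that lie in $U$, where $m=\lceil C/\lambda\rceil$ for a large constant $C$. Each occurrence of $\hat I$ below uses fresh samples. Then $\hat I\in[0,t]$ has mean $I$ and variance at most $t^2/m$. The product of two copies, divided by $tu$, is an unbiased estimate $\hat\alpha\in[0,1]$ of $\alpha$. Its variance is at most $2t^2/(mu^2)$, so $\E[\hat\alpha^2]\le1/4$.

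Let $P_j$ be the product of the first $j$ of a sequence of independent copies of $\hat\alpha$, and let $S=\sum_{j=0}^{3n-1}P_j$. Draw $p\in T$ and $q\in U$ uniformly, and define
\[h=S(1-\hat I/t)X_T+S(1-\hat I/u)X_U+P_{3n}\big(tX_p+u\,\mathbf 1[q\notin T]X_q\big).\]
Its average over the coins is $\bar h=(1-\alpha^{3n})f_{\mathrm{lin}}+\alpha^{3n}X_{T\cup U}$. This is a convex combination of two exact merges. Hence $h$ is exactly accurate for $X_T$ and $X_U$, and $\norm{\bar h}^2\le\ip{\bar h}Y$.

Replacing one factor at a time by its mean shows that the standard deviation of $P_j$ is at most $j2^{1-j}$ times that of $\hat\alpha$. Also $\E[P_j^2]\le4^{-j}$. So $\E[S^2]\le4$, and $S$ has variance $O(t^2/(mu^2))$. The coefficients of $X_T$ and $X_U$ therefore have variances $O(1/m)$ and $O(t^2/(mu^2))$. It follows that
\[\norm h^2-\ip hY\le\norm{h-\bar h}^2=O\big(t/m+4^{-3n}(t+u)^2\big)\le\lambda t/2.\]

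\emph{Offsetting the noise.} Given the coins, $h$ is an explicit linear combination of $X_T,X_U,X_p,X_q$. So the conditional expectation of $h^2-hY$ has the form $Q_0+Q_1I$, with $Q_0$ and $Q_1$ computable in polynomial time. Put $\xi=Q_0+Q_1\hat I$. Then $\E[\xi]=\norm h^2-\ip hY$, and $|\xi|=O(n^24^n)$ always.

Let $e$ be a pair that occurs in neither structure. Split the other indices into blocks of a large constant even size, with one smaller block if necessary. Let $V$ consist of the pairings that contain $e$ and pair each block internally. This structure has size $O(n)$ and is disjoint from $T\cup U$. A block of size $j$ has $(j-1)!!$ pairings, so a large enough block size gives $|V|\ge64^n$.

Let $g$ be the root of $g(1-g)|V|=\xi$ that is at most $1/2$. It exists, and $|g|\le2|\xi|/|V|$. Output $f=h+gX_V$. This estimator has mean zero and is still accurate for $X_T$ and $X_U$. Moreover,
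\begin{align*}
\ip{Y-f}f&=-\E[\xi]+\E[g(1-g)]\,|V|=0,\\
\ov(f)&=\E[g]\,|V|=\E[\xi]+\E[g^2]\,|V|\le\lambda t/2+O(n^44^{-n})\le\lambda t.
\end{align*}
The algorithm draws $O(nm)$ samples, so it has exponent $1$.
\end{proof}

\end{document}
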